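# A short proof of consistency for integrated heterogeneity analysis with high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite mixtures of regressions (FMR) describe populations in which covariate effects vary across hidden subgroups. Zhong et al. (2023) fit such a model to two types of covariates, penalizing both the coefficients and the overlap between the two types. Their main theorem states that the oracle estimator is a strict local maximizer of the penalized likelihood, even with exponentially many covariates. We give a short proof that uses only Markov's inequality, the law of large numbers, and calculus. Its main step bounds the scores of all zero coefficients by using the fact that a likelihood ratio has mean at most one. When the number of nonzero parameters is bounded, the original conditions suffice. When it diverges, the original proof tacitly uses three more. We state these, and show by counterexample that the result is false if any one is dropped.

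*Key words and phrases:* Data integration; FMR; Likelihood ratio; Oracle property.

## 1. Introduction

Patients with the same cancer may fall into unobserved subgroups, each with its own relationship between covariates and outcome. Penalized FMR estimates these relationships and selects the relevant covariates together. Zhong et al. (2023) extend it to molecular and imaging features, adding a penalty that discourages the joint selection of correlated features of the two types. Their Theorem 1 gives the convergence rate of the oracle estimator, which knows the true support. Their main result, Theorem 2, shows that this estimator is a strict local maximizer of the full objective.

The main difficulty in such results is to bound the scores of all zero coefficients at once. With a fixed number of covariates, as in Khalili and Chen (2007) and Khalili et al. (2026), it does not arise. In high dimensions, it is usually met with a moment or tail condition. For example, Kwon and Kim (2012) impose moment conditions on a general likelihood, and Fan and Lv (2011) use exponential tail bounds in generalized linear models. For Lasso-penalized mixtures, Städler et al. (2010) use empirical process theory.

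The only proof of the theorem of Zhong et al. (2023) that we know is their own. It combines a four-term expansion on a sphere, a lemma of Fan and Peng (2004), an optimality criterion of Fan and Lv (2011), second-order expansions of the scores, and Bernstein's inequality. However, the tail condition needed for Bernstein's inequality is not assumed, the criterion is stated for generalized linear models, and the curvature needed for strictness is not checked.

The proof below needs none of these tools. One application of Markov's inequality and the mean value theorem bounds all scores of zero coefficients on a whole neighborhood of the truth. This replaces both Bernstein's inequality and the score expansions. One concavity estimate gives the existence, rate, and strictness of the oracle estimator. A direct comparison, based on the monotonicity of the overlap penalty, then finishes the proof.

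The ingredients have precedents. Solving the oracle problem and then checking the remaining coordinates is the standard plan (Fan and Lv, 2011; Kwon and Kim, 2012; Loh and Wainwright, 2017). Local concavity is a classical argument, and our estimate of the likelihood Hessian follows Fan and Peng (2004). Deriving tail bounds from likelihood ratios is also well known (Wong and Shen, 1995; Chen, 2013; Walther, 2021), and our bound is akin to the self-normalized inequalities surveyed by de la Peña et al. (2007). The contribution here is to use this device in place of the concentration step of the oracle argument.

## 2. Methods

### 2.1 Integrated heterogeneity analysis

For each $n$, let $V_i=(y_i,\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,n$, be independent and identically distributed, where $\mathbf X_i$ and $\mathbf Z_i$ are row vectors of lengths $p$ and $q$. The response has conditional density
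$$
f(y;\mathbf X,\mathbf Z,\theta)=\sum_{k=1}^K\mu_k\,g\big(y;h(\mathbf X\alpha_k+\mathbf Z\beta_k),\sigma_k\big)
$$
at $\theta=\theta^0$, with $K$, $g$, and $h$ known. The vector $\theta$ collects the $\mu_k$, $\sigma_k$, $\alpha_k$, and $\beta_k$, except for $\mu_K=1-\sum_{k<K}\mu_k$. Let $\mathcal R$ index its regression coefficients.

Let $c^{Pcorr}_{jl}$ be the sample correlation of $X_j$ and $Z_l$. For a fixed cutoff $c^{Pcorr}$, put $c_{jl}=|c^{Pcorr}_{jl}|\,1(|c^{Pcorr}_{jl}|\ge c^{Pcorr})$. Define a symmetric matrix $w$, indexed by the coordinates of $\theta$, by giving each pair $\{\alpha_{kj},\beta_{kl}\}$ the weight $c_{jl}$ and setting all other entries to zero. With $\phi(x)=1-e^{-x^2/\tau}$ and $\lambda_2\ge0$, write
$$
\ell(\theta)=\frac1n\sum_{i=1}^n\log f(y_i;\mathbf X_i,\mathbf Z_i,\theta),\qquad
R(\theta)=\lambda_2\sum_{j<l}w_{jl}\,\phi(\theta_j)\phi(\theta_l).
$$
The objective (2.3) of Zhong et al. (2023) is
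$$
Q(\theta)=n\Big\{\ell(\theta)-R(\theta)-\sum_{j\in\mathcal R}\rho(|\theta_j|)\Big\},
$$
where $\rho(x)=\lambda_1\int_0^x\{1-z/(\gamma\lambda_1)\}_+\,dz$ is the minimax concave penalty (Zhang, 2010) and $\gamma$ is fixed. We use only that $\rho(0)=0$, that $\rho'(0+)=\lambda_1$, and that $\rho$ is constant on $[\gamma\lambda_1,\infty)$.

### 2.2 Statistical properties

Let $\mathcal C=\{j:\theta_j^0\ne0\}$. This set contains all coordinates outside $\mathcal R$, and its size is at most $s=2K+|\mathcal C\cap\mathcal R|$. Write $\theta=(u,v)$ with $u=\theta_{\mathcal C}$ and $v=\theta_{\mathcal C^c}$. The oracle objective is $\tilde Q_n=nF$, where
$$
F(u)=\ell(u,0)-R(u,0).
$$
Call $(X_j,Z_l)$ an *active pair* if $\alpha^0_{kj}\beta^0_{kl}\neq0$ for some $k$, and let $c_0$ be the largest absolute population correlation of an active pair. Put $b_0=\min_{j\in\mathcal C\cap\mathcal R}|\theta^0_j|$ and
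$$
\delta_n=\sqrt{s/n},\qquad t_n=n^{(a-1)/2}\sqrt{\log n},\qquad
\epsilon_n=\sqrt n\,\lambda_2b_0\,e^{-b_0^2/(2\tau)}/\tau,
$$
where $a\in(0,1/2)$. In this notation, the original conditions are as follows.

**(C1)** The densities share a support and are identifiable up to relabeling. At $\theta^0$, $E\,\partial_j\log f=0$ and $E[\partial_j\log f\,\partial_l\log f]=-E\,\partial_j\partial_l\log f$.

**(C2)** The Fisher information $I$ for $\theta_{\mathcal C}$ at $\theta^0$ is finite and positive definite.

**(C3)** On an open set $\mathcal N_0\ni\theta^0$, the third derivatives exist almost surely, and $|\partial_j\partial_l\log f|\le M_1(V)$ and $|\partial_j\partial_l\partial_m\log f|\le M_2(V)$ for all $j,l,m$, with $M_1$ and $M_2$ integrable.

**(C4)** For each $x>0$ there is a $\kappa_1>0$ such that every active pair satisfies $P(|c^{Pcorr}_{jl}-\mathrm{corr}(X_j,Z_l)|\ge x)\le2e^{-nx^2/(2\kappa_1)}$. If $c_0\ge c^{Pcorr}$, then $b_0^2\ge\varrho\tau$ for some $\varrho>2$, and $\epsilon_n\to0$.

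**(C5)** $\lambda_1=o(b_0)$ and $s/\sqrt n+t_n=o(\lambda_1)$.

**(C6)** $\log p+\log q=O(n^a)$.

The model changes with $n$, and the original proof treats the constants in these conditions as fixed. We read them in the same way, in the following precise sense.

- The smallest eigenvalue of $I$ is at least a constant $\kappa>0$.
- The set $\mathcal N_0$ contains an open $\ell_1$-ball of fixed radius about $\theta^0$. We replace $\mathcal N_0$ by this ball.
- The variables $M_1(V_1)$ are uniformly integrable and $EM_2(V_1)$ is bounded, as happens when their laws do not depend on $n$.
- The constant $\kappa_1$ does not depend on $n$, and $c^{Pcorr}-c_0$, when positive, is bounded away from zero.

Zhong et al. (2023) also assume "$s\ll n$". The next condition spells out what their proof requires of a diverging $s$.

**(C7)** Either $s$ is bounded, or all of the following hold:

- (a) $s^4/n\to0$;
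- (b) $\max_{j,l\in\mathcal C}E(\partial_j\partial_l\log f)^2=O(1)$ at $\theta^0$;
- (c) $\epsilon_n\|d\|=O_p(\sqrt s)$, where $d_j=\sum_{l\in\mathcal C}w_{jl}$ for $j\in\mathcal C$.

Each part is already used in the original proof. Its term $III$ is discarded because $s^{3/2}\delta_n\to0$, which is (a). Its term $II$ is handled by a lemma of Fan and Peng (2004), whose Condition (F) includes (b). Its bound on term $IV$ amounts to $\|d\|=O(\sqrt s)$, which is stronger than (c). Section 3 shows that no part can be deleted.

**Theorem 1:** Suppose that (C1)–(C4) and (C7) hold and that $\delta_n=o(b_0)$. Then there is an estimator $\theta^*_{\mathcal C}$ with $\|\theta^*_{\mathcal C}-\theta^0_{\mathcal C}\|=O_p(\sqrt{s/n})$ that is a strict local maximizer of $\tilde Q_n$ with probability tending to one.

The original proof also uses $\delta_n=o(b_0)$, to keep the perturbed coefficients above $b_0/\sqrt2$. It follows from (C5), so it adds nothing to the hypotheses of the main theorem.

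**Theorem 2:** Suppose that (C1)–(C7) hold, and let $\hat\theta=(\theta^*_{\mathcal C},0)$. Then $\|\hat\theta-\theta^0\|=O_p(\sqrt{s/n})$, and the probability that $\hat\theta$ is a strict local maximizer of $Q$ tends to one.

Appendix A contains both proofs.

**Rationale** Move one zero coefficient to $t_n$ or $-t_n$. The resulting likelihood ratio has mean at most one, so $\ell$ rises by more than $t_n^2$ with probability at most $e^{-nt_n^2}$. This is small enough for a union bound over exponentially many coordinates. A function with bounded curvature that rises so little in both directions has slope $O(t_n)$. The penalty $\rho$ has the much larger slope $\lambda_1$, so it holds the coefficient at zero. The overlap penalty can only help, because it is nondecreasing in each $|\theta_j|$.

## 3. Examples

The examples below satisfy (C1)–(C6) and $s=o(n)$, yet neither $\tilde Q_n$ nor $Q$ has a strict local maximizer within $O_p(\delta_n)$ of the truth. They are not needed for the proofs.

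Take $K=1$, $c^{Pcorr}=0.15$, $\mathbf W=(\mathbf X,\mathbf Z)$, and $y=h(\mathbf W\vartheta)+\sigma e$, where $e\sim N(0,1)$ is independent of $\mathbf W$. Let $\sigma^0=1$, let every entry of $\vartheta^0$ equal $b_0$, and let $\mathcal N_0$ have radius $1/2$. Then $I$ is block diagonal, with blocks $2$ and $E[h'(\mathbf W\vartheta^0)^2\,\mathbf W^{\top}\mathbf W]$. In both examples $h$ is strictly increasing and $E\mathbf W^{\top}\mathbf W$ is nonsingular, so (C1) holds. Under (C5), $Q-\tilde Q_n$ is eventually constant within distance $b_0/2$ of $\theta^0$, so it suffices to examine $F$.

**Example 1 (part (c) cannot be deleted).** Let $p=q\to\infty$ arbitrarily slowly, with $p^4/n\to0$. Put $b_0=1/(2p)$ and $h(x)=x+\sin x$. With probability $1/2$, let $\mathbf W$ consist of independent random signs, and otherwise let all its entries equal $\pi$.

In the first case $1\le h'(\mathbf W\vartheta^0)\le2$, and in the second $h'(\mathbf W\vartheta^0)=0$. Thus the eigenvalues of $I$ lie in $[1/2,2]$. We may take $M_1=M_2=C(1+e^2)$. Any two covariates have correlation $\pi^2/(\pi^2+2)>0.8$. Hoeffding's inequality for the sample moments gives the tail bound in (C4), so all $c_{jl}\ge1/2$ with probability tending to one. Choose $\tau=b_0^2/3$, $\lambda_1=n^{-1/4}$, and $\lambda_2$ such that $\epsilon_n=s^{-1/2}$. Then (C1)–(C6), (a), and (b) hold.

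Suppose that $\|u-\theta^0\|=O_p(\delta_n)$. The regression coefficients in $u$ are then uniformly $b_0\{1+o_p(1)\}$. Hence each of the $2p$ corresponding derivatives $\partial_jR(u)$ is of exact order $\lambda_2s/b_0\asymp\delta_n$, and $\|\nabla R(u)\|\asymp\sqrt s\,\delta_n$. However, (A.1) below does not use (c), and it gives $\|\nabla\ell(u)\|=O_p(\delta_n)$. So $\nabla F(u)\neq0$ with probability tending to one.

**Example 2 (parts (a) and (b) cannot be deleted).** Let $h(x)=x$, $q=1$, and $p\to\infty$. Let $Z,\zeta_1,\dots,\zeta_p$ be independent random signs. Independently, let $\xi$ take each of the values $\pm(p\nu)^{-1/2}$ with probability $\nu/2$, and be zero otherwise. Put
$$
X_j=\zeta_j-\frac1p\sum_{l=1}^p\zeta_l+\xi .
$$
Then $E\mathbf W^{\top}\mathbf W$ is the identity. We may take $M_1=M_2=C(1+e^2+\xi^2)$, which is uniformly integrable because $E\xi^2=1/p\to0$. Here $c_0=0$, and (C4) follows from Hoeffding's inequality given the $\mathbf X_i$. Thus $w=0$ with probability tending to one, and (c) holds. Choose $\lambda_1$, and then $b_0$, large enough for (C5).

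If $n\nu\to0$, then with probability tending to one $\xi$ vanishes for every subject. The entries of each $\mathbf X_i$ then sum to zero. Adding a constant to all entries of $\alpha$ leaves $F$ unchanged, so $F$ has no strict local maximizer.

Part (b) holds exactly when $E\xi^4=1/(p^2\nu)$ is bounded. With $p=\lceil n^{2/3}\rceil$ and $\nu=p^{-2}$, only (a) fails. With $p^4/n\to0$ and $\nu=n^{-2}$, only (b) fails.

## 4. Discussion

The passage from Theorem 1 to Theorem 2 does not use (C7). It applies to any strict local maximizer of $\tilde Q_n$ with the stated rate, provided that $\hat\theta\in\mathcal N_0$ with probability tending to one. It also does not use the mixture structure, so it carries over to other correctly specified likelihoods and to other overlap penalties that are nondecreasing in each $|\theta_j|$. Correct specification matters, because it is what bounds the mean of the likelihood ratio.

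Example 2 shows that (a) cannot be weakened to $s=o(n)$, but we do not claim that the exponent 4 is optimal. Like the original theorems, the results concern a local maximizer and do not show that an algorithm finds it.

## References

Chen, X. (2013). A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2007). Pseudo-maximization and self-normalized processes. *Probability Surveys* **4**, 172–192.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory* **57**, 5467–5484.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *The Annals of Statistics* **32**, 928–961.

Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association* **102**, 1025–1038.

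Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statistica Sinica* **22**, 629–653.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics* **45**, 2455–2482.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test* **19**, 209–256.

Walther, G. (2021). Tail bounds for empirically standardized sums. arXiv:2109.06371.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics* **23**, 339–362.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* **38**, 894–942.

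Zhong, T., Zhang, Q., Huang, J., Wu, M., and Ma, S. (2023). Heterogeneity analysis via integrating multi-sources high-dimensional data with applications to cancer studies. *Statistica Sinica* **33**, 729–758. (Our comments refer to the accepted version, SS-2021-0002.)

## Appendix A

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $C$ denotes an absolute constant that may change from line to line. For $m=1,2$, let $\bar M_m=n^{-1}\sum_iM_m(V_i)$. By Markov's inequality, $\bar M_m=O_p(1)$.

### Proof of Theorem 1

In this proof $v=0$, and all derivatives are taken in $u$. Since $\delta_n=o(b_0)$ and $s^4/n\to0$, we can choose $r_n$ with
$$
\delta_n=o(r_n),\qquad r_n=o\big(\min\{b_0,s^{-3/2}\}\big).
$$
Let $B=\{u:\|u-\theta^0_{\mathcal C}\|\le r_n\}$. For large $n$, we have $B\times\{0\}\subset\mathcal N_0$, and on $B$ every regression coefficient in $u$ has absolute value at least $0.9b_0$.

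*The likelihood.* By (C1) and (C3), $E\|\nabla\ell(\theta^0)\|^2=\operatorname{tr}(I)/n\le\delta_n^2EM_1$.

The entries of $\nabla^2\ell(\theta^0)+I$ are centered averages. If $s$ is bounded, this matrix is $o_p(1)$ by the weak law of large numbers for uniformly integrable arrays. Otherwise, its squared Frobenius norm has mean $O(s^2/n)=o(1)$ by (b).

On $B$, each entry of $\nabla^2\ell$ differs from its value at $\theta^0$ by at most $\bar M_2\sqrt s\,r_n$. The matrix therefore differs in norm by at most $\bar M_2s^{3/2}r_n=o_p(1)$. Hence
$$
\|\nabla\ell(\theta^0)\|=O_p(\delta_n),\qquad\sup_B\|\nabla^2\ell+I\|=o_p(1).\tag{A.1}
$$

*The overlap penalty.* We claim that
$$
\|\nabla R(\theta^0)\|=O_p(\delta_n),\qquad\sup_B\|\nabla^2R\|=O_p(\delta_n/b_0)=o_p(1).\tag{A.2}
$$
For those $n$ with $c_0<c^{Pcorr}$, (C4) and a union bound over at most $s^2$ active pairs show that $R(\cdot,0)\equiv0$ with probability tending to one.

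For the other $n$, we have $\sqrt\tau\le b_0$ by (C4). We also have $\epsilon_n\|d\|=O_p(\sqrt s)$, by (C4) if $s$ is bounded and by (c) otherwise. With $z=x/\sqrt\tau$,
$$
\phi'(x)=2\tau^{-1/2}ze^{-z^2},\qquad\phi''(x)=2\tau^{-1}(1-2z^2)e^{-z^2}.
$$
If $|x|\ge0.9b_0$, then $e^{-z^2}\le\omega e^{-z^2/3}$, where $\omega=e^{-b_0^2/(2\tau)}\le1$. So $|\phi'(x)|\le C\omega/\sqrt\tau$ and $|\phi''(x)|\le C\omega/\tau$. Since $0\le\phi\le1$ and $\lambda_2\omega/\tau=\epsilon_n/(\sqrt n\,b_0)$, it follows that on $B$,
$$
|\partial_jR|\le\frac{C\epsilon_nd_j}{\sqrt n},\qquad
\sum_{l\in\mathcal C}|\partial_j\partial_lR|\le\frac{C\epsilon_nd_j}{\sqrt n\,b_0}.
$$
The norm of a symmetric matrix is at most its largest absolute row sum, and $d_j\le\|d\|$. This proves (A.2).

*Conclusion.* By (A.1) and (A.2), with probability tending to one, all eigenvalues of $\nabla^2F$ are at most $-\kappa/2$ throughout $B$. Then $F$ has a unique maximizer $\theta^*_{\mathcal C}$ on $B$, and $\Delta=\theta^*_{\mathcal C}-\theta^0_{\mathcal C}$ satisfies
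$$
0\le F(\theta^*_{\mathcal C})-F(\theta^0_{\mathcal C})\le\|\nabla F(\theta^0_{\mathcal C})\|\,\|\Delta\|-\frac\kappa4\|\Delta\|^2 .
$$
Thus $\|\Delta\|\le4\|\nabla F(\theta^0_{\mathcal C})\|/\kappa=O_p(\delta_n)=o_p(r_n)$. With probability tending to one, the unique maximizer is therefore interior to $B$, and so is a strict local maximizer. $\square$

### Proof of Theorem 2

By (C5), $\delta_n\le s/\sqrt n=o(b_0)$. So Theorem 1 applies and gives the rate. It also gives $\|\hat\theta-\theta^0\|_1=O_p(s/\sqrt n)=o_p(1)$.

*The scores.* Write $t=t_n$, and let $e_j$ be the $j$th unit vector. For any fixed $\theta$, integrating out the responses gives $E\,e^{n\{\ell(\theta)-\ell(\theta^0)\}}\le1$. By Markov's inequality and a union bound,
$$
\ell(\theta^0\pm te_j)-\ell(\theta^0)\le t^2\quad\text{for all }j\in\mathcal C^c\text{ and both signs},
$$
except with probability at most $2K(p+q)e^{-n^a\log n}$. This probability tends to zero by (C6).

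When these inequalities hold, the mean value theorem gives points $\xi_j^+$ and $\xi_j^-$ within $\ell_1$-distance $t$ of $\theta^0$ such that $\partial_j\ell(\xi_j^+)\le t$ and $\partial_j\ell(\xi_j^-)\ge-t$. They lie in $\mathcal N_0$ for large $n$, since $t\to0$. By (C3), $\partial_j\ell$ is $\bar M_1$-Lipschitz on $\mathcal N_0$ in the $\ell_1$ norm. Therefore
$$
\max_{j\in\mathcal C^c}|\partial_j\ell(\theta)|\le t+\bar M_1\big(t+\|\theta-\theta^0\|_1\big)\quad\text{for all }\theta\in\mathcal N_0.\tag{A.3}
$$
At $\theta=\hat\theta$, the right side is $O_p(t+s/\sqrt n)=o_p(\lambda_1)$ by (C5).

*The comparison.* With probability tending to one, there is a ball $U\subset\mathcal N_0$ centered at $\hat\theta$ on which every $\theta=(u,v)$ satisfies the following:

- $|\partial_j\ell(\theta)|\le\lambda_1/3$ for $j\in\mathcal C^c$, by (A.3);
- $\rho(|\theta_j|)\ge2\lambda_1|\theta_j|/3$ for $j\in\mathcal C^c$, because $\rho'(0+)=\lambda_1$;
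- $\rho(|\theta_j|)=\rho(|\hat\theta_j|)$ for $j\in\mathcal C\cap\mathcal R$, because $|\hat\theta_j|\ge b_0-\|\hat\theta-\theta^0\|>\gamma\lambda_1$;
- $F(u)<F(\theta^*_{\mathcal C})$ unless $u=\theta^*_{\mathcal C}$, by Theorem 1.

The first property gives $\ell(u,v)\le\ell(u,0)+\lambda_1\|v\|_1/3$. Also $R(u,v)\ge R(u,0)$, because $\phi\ge0=\phi(0)$. Hence, on $U$,
$$
\frac{Q(u,v)-Q(\hat\theta)}{n}\le F(u)-F(\theta^*_{\mathcal C})-\frac{\lambda_1}{3}\|v\|_1 ,
$$
and the right side is negative unless $(u,v)=\hat\theta$. $\square$
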